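\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem*{fct}{Fact}

\newcommand\I{{\mathbf I}}
\newcommand\K{{\mathbf K}}
\newcommand\KM{{\mathbf{KM}}}
\newcommand\M{{\mathbf M}}
\newcommand\m{{\mathbf m}}
\newcommand\tb{{\mathbf t}}
\newcommand\ch{{\mathcal H}}
\newcommand\FS{\Sigma^*}
\newcommand\IS{\Sigma^\infty}

\begin{document}

\title{A Prefix Characterization of Finite Information\\ with the Halting Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the infinite sequences that have finite mutual information with the halting sequence $\ch$, in the sense of Levin's 1974 definition. They are the sequences whose $n$-bit prefixes $x$ satisfy $\K(x)\le\KM(x|\ch)+\K(n)+O(1)$, where $\K$ is prefix complexity and $\KM$ is a priori complexity. The same holds with $\ch$ replaced by any oracle that computes it. As a consequence, we determine the probability measures, computable or not, whose samples almost surely have finite information with each fixed sequence. For point masses this is the theorem of Nies and Hirschfeldt that K-trivial sequences are low for K, and we obtain a short proof of it without the golden run. We also construct a limit computable measure of this kind whose samples are almost surely not K-trivial relative to any 2-random sequence.
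\end{abstract}

\section{Introduction}

The halting sequence $\ch$ has $\I(x;\ch)=\K(x)-\K(x|\ch)$ bits of information about a finite string $x$. Epstein~\cite{Epstein13} uses this quantity as the error term in conservation inequalities over algorithms, and calls $x$ \emph{exotic} when it is large. For infinite sequences, Levin~\cite{Levin74} defined
\[
\I(\alpha:\beta)=\log\sum_{x,y}\m(x|\alpha)\,\m(y|\beta)\,2^{\I(x:y)},
\]
where $\m$ is the universal semi-measure and $\I(x:y)=\K(x)+\K(y)-\K(x,y)$. We call a sequence $\alpha$ exotic if $\I(\alpha:\ch)=\infty$. Levin's Independence Postulate~\cite{Levin84,Levin13} implies that no physical process generates an exotic sequence. This article determines which sequences are exotic, and which random processes conserve information.

Levin's sum ranges over everything that any algorithm can extract from $\alpha$. We show that, to decide whether it is finite, it is enough to look at the $n$-bit prefixes $\alpha_n$. By Theorems~\ref{thm:sum} and~\ref{thm:main}, the following are equivalent for every sequence $\alpha$:
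\begin{gather}
\I(\alpha:\ch)<\infty,\label{eq:a}\\
\textstyle\sum_n\m(n)\,2^{\I(\alpha_n;\ch)}<\infty,\label{eq:b}\\
\K(\alpha_n)\le\KM(\alpha_n|\ch)+\K(n)+O(1).\label{eq:c}
\end{gather}
Here $\ch$ can be replaced by any sequence that computes it. The equivalence concerns finiteness, and the constants depend on $\alpha$. It follows that conditions (\ref{eq:b}) and (\ref{eq:c}) pass from $\alpha$ to every sequence computable from $\alpha$, although an algorithm may read arbitrarily far into its input before printing a bit.

If $\alpha$ is limit computable, then $\KM(\alpha_n|\ch)$ is bounded, and (\ref{eq:c}) becomes $\K(\alpha_n)\le\K(n)+O(1)$. Such sequences are called \emph{K-trivial}. Nies and Hirschfeldt~\cite{Nies05} proved that they are \emph{low for K}, that is, $\K(x|\alpha)=\K(x)\pm O(1)$. The equivalence above extends their theorem from this countable class to all sequences. Section~\ref{sec:info} also gives a short new proof of the original theorem.

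Call a probability measure $\mu$ \emph{conservative} if, for each sequence $\beta$, we have $\I(\alpha:\beta)<\infty$ for $\mu$-almost all $\alpha$. Levin's probabilistic conservation inequality shows that computable measures are conservative. Theorem~\ref{thm:measures} gives the exact condition. An arbitrary measure $\mu$ is conservative if and only if
\[
\K(\alpha_n)\le-\log\mu(\alpha_n)+\K(n)+O_\alpha(1)\qquad\text{for $\mu$-almost all }\alpha.
\]
Thus a source conserves information exactly when its samples obey the coding bound that they would obey if the source were computable.

Sequences that are K-trivial relative to a 2-random sequence are not exotic, by the relativized theorem of Nies and Hirschfeldt. One might expect these to be the only non-exotic sequences. Theorem~\ref{thm:example} shows that they are not: there is a conservative, limit computable product measure that gives them probability zero.

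\section{Conventions}

We write $\FS$ and $\IS$ for the sets of finite and infinite binary strings. The empty string is $\perp$, the length of $x$ is $\|x\|$, and $x\sqsubseteq y$ means that $x$ is a prefix of $y$. For a string or sequence $\alpha$, its $n$-bit prefix is $\alpha_n$ and its $n$th bit is $\alpha(n)$. The indicator of a statement $Z$ is $[Z]$. Lebesgue measure, on $\mathbb R$ or $\IS$, is $\lambda$. The relation $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Such constants, and $O(1)$ terms, may depend on the sequences and measures under discussion, but not on string or number variables.

Semicomputable means approximable from below. Prefix complexity is $\K(x|y)$, and $\m(x|y)\asymp2^{-\K(x|y)}$ is the universal semicomputable discrete semi-measure, with a finite or infinite condition $y$. We use the standard relations
\begin{equation}\label{eq:basic}
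\sum_x\m(x,y)\lesssim\m(y),\qquad \sum_x\m(x)\m(y|x)\lesssim\m(y).
\end{equation}
A continuous semi-measure is a nonnegative function with $P(\perp)\le1$ and $P(x)\ge P(x0)+P(x1)$. The universal $\gamma$-semicomputable one is $\M(x|\gamma)$, and $\KM(x|\gamma)=-\log\M(x|\gamma)$. We put $\I(x;\gamma)=\K(x)-\K(x|\gamma)$. A measure $\mu$ is a Borel probability measure on $\IS$, and $\mu(x)$ is the probability of the prefix $x$. It is limit computable if $\ch$ computes the function $\mu(x)$. Both $\K(x)$ and $\m(x)$ are $\ch$-computable.

Random means Martin-L\"of random, and 2-random means random relative to $\ch$. A nonnegative semicomputable function on $\mathbb R$ with finite integral is finite at every random real. A sequence $\alpha$ is K-trivial relative to $R$ if $\K(\alpha_n|R)\le\K(n|R)+O(1)$. See~\cite{DH10,SUV17} for this background.

We fix a computable sequence $(z_s,w_s)_{s\ge1}$ of strings and positive rationals with
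\[
\|z_s\|<s,\qquad \m(z)=\sum_{s:\,z_s=z}w_s.
\]
To obtain one, enumerate half of any universal semi-measure, and insert the pair $(\perp,2^{-s-1})$ whenever the next string is too long or not yet available. Let
\[
\Omega_n=\sum_{s\le n}w_s,\qquad\Omega=\sum_sw_s=\sum_z\m(z).
\]
For $\Omega$ only, the subscript denotes an approximation instead of a prefix. The real $\Omega$ is $\ch$-computable. As the total mass of a universal semi-measure, it is random~\cite{SUV17}. Since $w$ is computable and summable, $w_n\lesssim\m(n)$.

\section{Related Work}

The information $\I(\alpha:\beta)$ and its conservation inequalities are due to Levin~\cite{Levin74}. Proofs are given by Vereshchagin~\cite{Ver19}, who also considers restricting the definition to prefixes, and notes that the full range of strings is what gives conservation. Hirschfeldt and Weber~\cite{HW12} and Herbert~\cite{Herbert13} study the condition $\I(\alpha:\alpha)<\infty$. Other extensions of information to infinite sequences appear in~\cite{Levin84,Levin12} and in Section 6 of~\cite{Epstein13}. Our results concern the 1974 definition, which is the smallest extension obeying the conservation laws~\cite{Levin12}. The outputs of algorithms on 2-random inputs are studied in~\cite{BHPS17}.

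That K-trivial sequences do not compute $\ch$ was proved by the decanter method~\cite{DHNS03}. That they are low for K was proved by its extension, the golden run~\cite{Nies05}. The other proofs known to us, such as the game proof in~\cite{BS14}, are versions of this method. Nies and Stephan~\cite{NS19} call a measure K-trivial if the average of $\K(\alpha_n)$ is at most $\K(n)+O(1)$. Such measures are purely atomic, whereas our condition also covers all computable measures.

Several of our tools are borrowed. The treatment of $2^{\I(x;\ch)}$ as a universal test is from~\cite{Epstein13}, and Proposition~\ref{prp:test}(3) follows the argument of~\cite[Theorem 4]{Ver19}. Lemma~\ref{lem:ks} is a relativized form of the theorem of Ku\v cera and Slaman~\cite{KS01}. Randomness of $\Omega$ relative to an oracle was connected with lowness for K in~\cite{HNS07,Miller09}. The update rule in Lemma~\ref{lem:rho} is a continuous-time form of the one studied in~\cite{OLL17}. The flow argument in Theorem~\ref{thm:main} is of a kind familiar from partial randomness~\cite{HHSY14}. The main new steps are Lemma~\ref{lem:bet}, Lemma~\ref{lem:rho}, and the construction of Section~\ref{sec:example}.

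\section{Information of Prefixes}
\label{sec:info}

Let $\tb_\gamma(x)=\m(x|\gamma)/\m(x)$, so that $\tb_\gamma(x)\asymp2^{\I(x;\gamma)}$. Proposition~\ref{prp:test} collects the properties of this test.

\begin{prp}\label{prp:test}
Let $\gamma\in\IS$ compute $\ch$.
\begin{enumerate}
\item[(1)] If $t\ge0$ is $\gamma$-semicomputable and $\sum_x\m(x)t(x)<\infty$, then $t\lesssim\tb_\gamma$.
\item[(2)] $\sum_y\m(y|x)\tb_\gamma(y)\lesssim\tb_\gamma(x)$.
\item[(3)] $2^{\I(\alpha:\gamma)}\asymp\sum_x\m(x|\alpha)\tb_\gamma(x)$.
\end{enumerate}
\end{prp}
\begin{proof}
In (1), the function $\m(x)t(x)$ is $\gamma$-semicomputable and summable, so it is $\lesssim\m(x|\gamma)$. The left side of (2) is $\gamma$-semicomputable and has finite $\m$-mean by (\ref{eq:basic}), so (1) applies. For the same reasons, $\sum_y\m(y|\gamma)2^{\I(x:y)}\lesssim\tb_\gamma(x)$. The term $y=x$ gives the reverse inequality, and (3) follows.
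\end{proof}

Theorem~\ref{thm:sum} is proved by asking whether $\Omega$ is random relative to $\alpha$. If it is not, Lemma~\ref{lem:bet} shows that the prefixes of $\alpha$ can often guess the size of $\Omega-\Omega_n$, which makes them exotic on average. If it is, Lemma~\ref{lem:queue} shows that the oracle $\alpha$ is no more useful than a prefix of $\alpha$ whose length is drawn from the distribution $w$.

\begin{lem}\label{lem:bet}
If $\Omega$ is not random relative to $\alpha$, then there is an $\ch$-computable $t\ge0$ with
\[
\sum_x\m(x)t(x)<\infty\qquad\text{and}\qquad\sum_nw_nt(\alpha_n)=\infty .
\]
\end{lem}
\begin{proof}
Take an oracle Martin-L\"of test $U_k^\beta\subseteq\mathbb R$, with $\lambda(U^\beta_k)\le2^{-k}$ for every oracle $\beta$, such that $\Omega\in\bigcap_kU^\alpha_k$. Let $U_k[x]$ be the finite union of rational open intervals enumerated within $\|x\|$ steps using only the oracle bits $x$. For $a\ge1$, let $k(a)$ be least with $2^{-k(a)}\le w_a/4$.

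Along a string or sequence $x$, call a number $n$ with $a\le n\le\|x\|$ \emph{$a$-covered} if
\[
[\Omega_{n-1},\Omega_n]\subseteq U_{k(a)}[x_n].
\]
This is decidable from $a$ and $x_n$. The weights $w_n$ of the $a$-covered numbers add up to at most $w_a/4$. In particular, $a$ is not $a$-covered.

Given $x$ of length $n\ge1$, start with $a=1$. While $n$ is $a$-covered, replace $a$ by one plus the largest number in $[a,n]$ that is not $a$-covered. Each replacement increases $a$ and keeps $a\le n$, so the procedure halts. With the final value of $a$, define
\[
J(x)=\bigl(\Omega_{a-1},\ \Omega_{a-1}+2(\Omega_n-\Omega_{a-1})\bigr),\qquad t(x)=\frac{[\Omega\in J(x)]}{\lambda(J(x))},
\]
and let $t(\perp)=0$. The interval $J(x)$ is computable from $x$, so $t$ is $\ch$-computable. The function
\[
r\mapsto\sum_{x\neq\perp}\m(x)\frac{[r\in J(x)]}{\lambda(J(x))}
\]
is semicomputable and has integral at most $1$. It is therefore finite at the random real $\Omega$. This is the first claim.

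Now work along $\alpha$. For each $a$, all large $n$ are $a$-covered, because some interval enumerated into $U^\alpha_{k(a)}$ contains $\Omega$. Put $a_0=1$. Given $a_j$, let $B_j$ be the finite nonempty set of $n\ge a_j$ that are not $a_j$-covered, and put $a_{j+1}=1+\max B_j$. The sets $B_j$ are disjoint. For $n\in B_j$, the procedure applied to $\alpha_n$ passes through $a_0,\dots,a_j$ and halts at $a_j$.

Fix $j$, and let $T=\Omega-\Omega_{a_j-1}$ be the total weight of the numbers $n\ge a_j$. Those outside $B_j$ have weight at most $w_{a_j}/4\le T/4$. Those with $\Omega_n-\Omega_{a_j-1}\le T/2$ have weight at most $T/2$. The remaining ones have weight at least $T/4$, and each of them satisfies $\Omega\in J(\alpha_n)$ and $\lambda(J(\alpha_n))\le2T$. So $\sum_{n\in B_j}w_nt(\alpha_n)\ge1/8$ for every $j$.
\end{proof}

\begin{lem}\label{lem:ks}
Let $\Omega$ be random relative to $\alpha$. Let $F:[0,\Omega]\to\mathbb R$ be continuous and nondecreasing, and let $F(r)$ be $\alpha$-computable uniformly in rational $r\in[0,\Omega)$. Then $F(\Omega)-F(r)\lesssim\Omega-r$ for $r\in[0,\Omega]$.
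\end{lem}
\begin{proof}
For an integer $C\ge1$, let $V_C$ be the union of the intervals $\bigl(r,\,r+(F(r')-F(r))/C\bigr)$ over all rationals $0\le r<r'<\Omega$ with $F(r')-F(r)>C(r'-r)$. These sets are uniformly effectively open relative to $\alpha$. Each interval contains $(r,r']$, so its length is at most $1/C$ times its Stieltjes measure $dF$. Any finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence $\lambda(V_C)\le2(F(\Omega)-F(0))/C$, and so $\Omega\notin V_C$ for some $C$.

Suppose that $F(\Omega)-F(r)>C(\Omega-r)$ for some $r$. By continuity there are rationals $r<r'<\Omega$ with $F(r')-F(r)>C(\Omega-r)$. Then $\Omega\in V_C$, a contradiction.
\end{proof}

\begin{lem}\label{lem:queue}
If $\Omega$ is random relative to $\alpha$, then $\m(y|\alpha)\lesssim\sum_nw_n\m(y|\alpha_n)$.
\end{lem}
\begin{proof}
Enumerate $\m(\cdot|\alpha)$ by rational increments. Lay the increments out as consecutive intervals starting at $0$, each labelled by the string that receives it. Let $P_n$ be the total length laid out when the enumeration is run for $n$ steps, or until it first asks for a bit beyond $\alpha_n$. Then $P_0=0$, and $P_n$ increases to some $P_\infty\le1$. Apply Lemma~\ref{lem:ks} to the piecewise linear function with $F(\Omega_n)=P_n$. It gives an integer $C$ with
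\[
P_\infty-P_n\le C(\Omega-\Omega_n)\qquad\text{for all }n\ge0.
\]

Define $S_0=0$ and $S_n=\min\{P_n,\,S_{n-1}+Cw_n\}$. We claim that $S_n\to P_\infty$. This is clear if $S_n=P_n$ infinitely often. Otherwise let $a$ be the last index with $S_a=P_a$. Then $\lim S_n=P_a+C(\Omega-\Omega_a)\ge P_\infty$, which proves the claim.

Let $f(y,\alpha_n)$ be the length of the part of $[S_{n-1},S_n)$ labelled $y$. By the claim, $\m(y|\alpha)=\sum_nf(y,\alpha_n)$. The same computation can be run on any string $x$ of length $n$ in place of $\alpha_n$. It gives a computable function with $\sum_yf(y,x)\le Cw_n$. Therefore $f(y,x)\lesssim w_n\m(y|x)$.
\end{proof}

\begin{thm}\label{thm:sum}
Let $\gamma\in\IS$ compute $\ch$. For every $\alpha\in\IS$,
\[
\I(\alpha:\gamma)<\infty\quad\text{if and only if}\quad\sum_n\m(n)2^{\I(\alpha_n;\gamma)}<\infty .
\]
When these conditions hold, $\Omega$ is random relative to $\alpha$.
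\end{thm}
\begin{proof}
Since $\m(n)\lesssim\m(\alpha_n|\alpha)$, the first condition implies the second by Proposition~\ref{prp:test}(3). Assume the second. Then $\sum_nw_n\tb_\gamma(\alpha_n)<\infty$. By Lemma~\ref{lem:bet} and Proposition~\ref{prp:test}(1), $\Omega$ is random relative to $\alpha$. Lemma~\ref{lem:queue} and Proposition~\ref{prp:test} now give
\[
2^{\I(\alpha:\gamma)}\lesssim\sum_y\m(y|\alpha)\tb_\gamma(y)\lesssim\sum_nw_n\sum_y\m(y|\alpha_n)\tb_\gamma(y)\lesssim\sum_nw_n\tb_\gamma(\alpha_n)<\infty.\qedhere
\]
\end{proof}

\begin{cor}[Nies and Hirschfeldt~\cite{Nies05}]
Every K-trivial sequence is low for K.
\end{cor}
\begin{proof}
If $\m(n)\lesssim\m(\alpha_n)$, then $\sum_n\m(n)\tb_\ch(\alpha_n)\lesssim\sum_n\m(\alpha_n|\ch)\le1$. So $\Omega$ is random relative to $\alpha$. By Lemma~\ref{lem:queue} and (\ref{eq:basic}), $\m(y|\alpha)\lesssim\sum_n\m(\alpha_n)\m(y|\alpha_n)\lesssim\m(y)$.
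\end{proof}

The hypothesis on $\gamma$ in Theorem~\ref{thm:sum} cannot simply be dropped.

\begin{prp}
For $\lambda$-almost every $\gamma$ there is an $\alpha$ with $\sum_n\m(n)2^{\I(\alpha_n;\gamma)}<\infty$ and $\I(\alpha:\gamma)=\infty$.
\end{prp}
\begin{proof}
Choose positions $s_1<s_2<\cdots$ with gaps at least $2$ and $\sum_{n\ge s_k}\m(n)\le4^{-k}$. Let $k(n)$ be the number of these positions up to $n$, so $\sum_n\m(n)2^{k(n)}<\infty$. Let $\sigma$ have ones exactly at the positions $s_k$. Obtain $\alpha$ from $\sigma$ by writing $\gamma(k)$ at position $s_k+1$.

The string $\alpha_n$ determines $\sigma_n$, and is determined by $\sigma_n$ and $k(n)$ further bits. So $\tb_\gamma(\alpha_n)\le C2^{k(n)}\tb_\gamma(\sigma_n)$, with $C$ independent of $\gamma$. Since $\int\m(x|\gamma)\,d\lambda(\gamma)\lesssim\m(x)$, the sum in the statement has finite expectation. On the other hand, $\alpha$ computes $\gamma$. The terms $x=y=\gamma_n$ give $\I(\alpha:\gamma)\ge\K(\gamma_n)-2\K(n)-O(1)$, which is unbounded for random $\gamma$.
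\end{proof}

\section{Complexity of Prefixes}

Theorem~\ref{thm:main} replaces the sum in Theorem~\ref{thm:sum} by an inequality for each prefix. The hard direction requires turning a large value of $\M(x|\gamma)$ into a discrete test that is large, on average, along every extension of $x$. Lemma~\ref{lem:rho} supplies such tests, together with a single limit computable measure $\rho$ that bounds their $\m$-means along non-exotic sequences. The measure is the final state of a predictor that watches the enumeration of $\m$ during the time interval $[0,\Omega)$. The predictor adapts much faster at each level of the binary tree than at the level before.

\begin{lem}\label{lem:rho}
There are a limit computable measure $\rho$, positive on all strings, and uniformly $\ch$-computable functions $\tau_x\ge0$ on $\FS$, for $x\in\FS$, with the following properties.
\begin{enumerate}
\item[(1)] $\sum_nw_n\tau_x(\beta_n)\ge1$ for every sequence $\beta$ extending $x$.
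\item[(2)] The function $c(x)=\sum_z\m(z)\tau_x(z)$ is $\ch$-computable.
\item[(3)] If $\Omega$ is random relative to $\alpha$, then $c(\alpha_n)\lesssim\rho(\alpha_n)$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Parameters.} For $n\ge0$, let $\varepsilon_n=2^{-n-2}$ and $E_n=\prod_{h<n}\varepsilon_h$. Define computable rationals recursively by $\delta_0=w_1$ and
\[
\eta_n=\frac{4(n+1)}{\delta_n},\qquad L_n=\sum_{h<n}\frac{\eta_h}{E_{h+1}},\qquad\delta_{n+1}=\min\Bigl\{\frac{\delta_n}2,\ w_{n+2},\ \frac1{L_{n+1}}\Bigr\}.
\]
Then $L_n\delta_n\le1$ and $\Omega-\delta_n>\Omega_n$ for all $n$.

For $r\in[\Omega_{s-1},\Omega_s)$, let $q_r$ be the distribution of the sequence obtained from $z_s0^\infty$ by flipping bit $n+1$ with probability $\varepsilon_n$, independently for all $n\ge0$. If $x\sqsubseteq z_s$, then $q_r(x)\ge1-\sum_n\varepsilon_n=1/2$. For every $x$ of length $n$ and every bit $i$, the ratio $q_r(xi)/q_r(x)$ lies in $[\varepsilon_n,1-\varepsilon_n]$.

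\emph{The predictor.} We define measures $\rho_r$, for $r\in[0,\Omega)$, by recursion on length. Let $\rho_r(\perp)=1$. Given $\rho_r(x)$ for all $r$, where $\|x\|=n$, put
\begin{align*}
F_r(x)&=\int_0^r\frac{q_v(x)}{\rho_v(x)}\,dv,\\
\pi_r(xi)&=e^{-\eta_nF_r(x)}\left(\frac12+\int_0^r\eta_ne^{\eta_nF_v(x)}\,\frac{q_v(xi)}{\rho_v(x)}\,dv\right),\\
\rho_r(xi)&=\rho_r(x)\,\pi_r(xi).
\end{align*}
The number $\pi_r(xi)$ is a weighted average of $1/2$ and the earlier ratios $q_v(xi)/q_v(x)$. The weights are $e^{-\eta_nF_r(x)}$ and $\eta_ne^{-\eta_n(F_r(x)-F_v(x))}\,dF_v(x)$, and they total $1$. Hence $\pi_r(x0)+\pi_r(x1)=1$ and $\pi_r(xi)\in[\varepsilon_n,1-\varepsilon_n]$. So $\rho_r$ is a measure, and $\rho_r(x)\ge E_n$.

On each interval $[0,\Omega_s)$, the function $r\mapsto q_r(x)$ is a rational step function that can be computed from $s$ and $x$. By induction on length, all the functions above are computable on $[0,\Omega_s]$, uniformly in $s$ and $x$.

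Except at the points $\Omega_s$, differentiation gives
\begin{equation}\label{eq:ode}
\frac{d}{dr}\ln\pi_r(xi)=\eta_n\left(\frac{q_r(xi)}{\rho_r(xi)}-\frac{q_r(x)}{\rho_r(x)}\right).
\end{equation}
The right side has absolute value at most $\eta_n/E_{n+1}$. Summing over the bits of $x$ shows that $\ln\rho_r(x)$ is $L_n$-Lipschitz in $r$. So $\rho(x)=\lim_{r\to\Omega}\rho_r(x)$ exists and is a positive measure. It satisfies
\begin{equation}\label{eq:lip}
|\ln\rho(x)-\ln\rho_r(x)|\le L_n(\Omega-r),
\end{equation}
and is therefore $\ch$-computable. Each $F_r(x)$ extends continuously to $r=\Omega$. Integrating (\ref{eq:ode}) from $0$, where $\pi_0(xi)=1/2$, gives
\begin{equation}\label{eq:tele}
|F_r(xi)-F_r(x)|=\frac{|\ln(2\pi_r(xi))|}{\eta_n}\le\frac{n+1}{\eta_n}=\frac{\delta_n}4 .
\end{equation}

\emph{The tests.} Let $\ell(n)$ be least with $\Omega_{\ell(n)}>\Omega-\delta_n$. This function is $\ch$-computable, and $\ell(n)>n$. For $\|x\|=n$, define
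\[
\tau_x(z)=\frac{[\,x\sqsubseteq z\text{ and }\|z\|\ge\ell(n)\,]}{\delta_n}.
\]
Property (1) holds because $\sum_{s\ge\ell(n)}w_s=\Omega-\Omega_{\ell(n)-1}\ge\delta_n$. Property (2) holds because $c(x)$ is finite and semicomputable given $x$ and $\ell(n)$.

If $\tau_x(z_s)>0$, then $s>\|z_s\|\ge\ell(n)$. So $[\Omega_{s-1},\Omega_s)$ is contained in $[\Omega-\delta_n,\Omega)$, and $q_r(x)\ge1/2$ on it. By (\ref{eq:lip}), $\rho_r(x)\le e\rho(x)$ on $[\Omega-\delta_n,\Omega)$. Therefore
\begin{equation}\label{eq:cost}
c(x)=\sum_sw_s\tau_x(z_s)\le\frac2{\delta_n}\int_{\Omega-\delta_n}^\Omega q_r(x)\,dr\le\frac{2e\rho(x)}{\delta_n}\bigl(F_\Omega(x)-F_{\Omega-\delta_n}(x)\bigr).
\end{equation}

Finally, let $\Omega$ be random relative to $\alpha$. By (\ref{eq:tele}), the functions $F_r(\alpha_n)$ converge uniformly on $[0,\Omega]$ to a function $F(r)$, with $|F(r)-F_r(\alpha_n)|\le\delta_n/2$. So $F$ satisfies the hypotheses of Lemma~\ref{lem:ks}. With the constant $C$ from that lemma,
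\[
F_\Omega(\alpha_n)-F_{\Omega-\delta_n}(\alpha_n)\le(C+1)\delta_n .
\]
Together with (\ref{eq:cost}), this gives $c(\alpha_n)\le2e(C+1)\rho(\alpha_n)$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\gamma\in\IS$ compute $\ch$. For every $\alpha\in\IS$, we have $\I(\alpha:\gamma)<\infty$ if and only if
\[
\K(\alpha_n)\le\KM(\alpha_n|\gamma)+\K(n)+O(1)\qquad\text{for all }n.
\]
\end{thm}
\begin{proof}
Let $\nu(x)=2^{\K(\|x\|)-\K(x)}$. This is a positive rational that $\ch$ computes exactly. The inequality in the theorem says that $\M(\alpha_n|\gamma)\lesssim\nu(\alpha_n)$. By Theorem~\ref{thm:sum}, the condition $\I(\alpha:\gamma)<\infty$ is equivalent to
\begin{equation}\label{eq:star}
\sum_n\frac{\m(\alpha_n|\gamma)}{\nu(\alpha_n)}<\infty .
\end{equation}

Assume (\ref{eq:star}). We show that
\begin{equation}\label{eq:sandwich}
\M(\alpha_n|\gamma)\lesssim\rho(\alpha_n)\lesssim\nu(\alpha_n).
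\end{equation}
By Theorem~\ref{thm:sum} and Lemma~\ref{lem:rho}(3), there is an integer $C$ with $c(\alpha_n)<C\rho(\alpha_n)$ for all $n$. For $k\ge1$, consider the sequences having a prefix $x$ with $\M(x|\gamma)>2^k\rho(x)$. They form a set of $\rho$-measure at most $2^{-k}$ that is effectively open relative to $\gamma$, uniformly in $k$. Take a $\gamma$-enumerable prefix-free set generating it, and let $S_k$ consist of those members $x$ with $c(x)<C\rho(x)$. The sets $S_k$ are uniformly $\gamma$-enumerable. So the function
\[
t=\sum_{k\ge1}\sum_{x\in S_k}\tau_x
\]
is $\gamma$-semicomputable, and $\sum_z\m(z)t(z)=\sum_k\sum_{x\in S_k}c(x)\le C$. By Proposition~\ref{prp:test}(1) and (\ref{eq:star}), $\sum_nw_nt(\alpha_n)<\infty$. If the first inequality in (\ref{eq:sandwich}) failed, every $S_k$ would contain a prefix of $\alpha$, and this sum would be infinite by Lemma~\ref{lem:rho}(1).

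For the second inequality, let $\ch$ compute rationals $\tilde\rho(x)$ with $\rho(x)/2\le\tilde\rho(x)\le\rho(x)$. Let $D_k$ be the set of $\sqsubseteq$-minimal strings with $\tilde\rho(x)>2^k\nu(x)$. These sets are prefix-free and uniformly $\ch$-decidable, and $\sum_{x\in D_k}\nu(x)\le2^{-k}$. Hence
\[
\nu(x)\sum_{k\ge1}[x\in D_k]\lesssim\m(x|\gamma).
\]
By (\ref{eq:star}), only finitely many $D_k$ contain a prefix of $\alpha$. This proves (\ref{eq:sandwich}).

Conversely, suppose (\ref{eq:star}) fails. For each $k\ge1$, use $\gamma$ to enumerate the strings $y_1,y_2,\dots$ that satisfy
\[
\sum_{x\sqsubseteq y}\frac{\m(x|\gamma)}{\nu(x)}>4^k .
\]
Start with $\phi_k=0$. When $y_j$ appears, let $\theta_j$ be the current minimum of $\nu(x)-\phi_k(x)$ over $x\sqsubseteq y_j$, and add $\theta_j$ to $\phi_k(x)$ for every $x\sqsubseteq y_j$. In the limit, $\phi_k$ is $\gamma$-semicomputable uniformly in $k$. It satisfies $\phi_k\le\nu$ and $\phi_k(x)\ge\phi_k(x0)+\phi_k(x1)$, and every $y_j$ has a prefix $x$ with $\phi_k(x)=\nu(x)$. Moreover,
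\[
4^k\phi_k(\perp)\le\sum_j\theta_j\sum_{x\sqsubseteq y_j}\frac{\m(x|\gamma)}{\nu(x)}=\sum_x\phi_k(x)\frac{\m(x|\gamma)}{\nu(x)}\le1 .
\]
So $\sum_{k\ge1}2^k\phi_k$ is a $\gamma$-semicomputable continuous semi-measure, and it is $\lesssim\M(\cdot|\gamma)$. For every $k$, some prefix of $\alpha$ is enumerated, so $\phi_k(\alpha_n)=\nu(\alpha_n)$ for some $n$. Hence $\M(\alpha_n|\gamma)/\nu(\alpha_n)$ is unbounded.
\end{proof}

\section{Conservation over Measures}

Theorem~\ref{thm:measures} characterizes the conservative measures, with no computability assumption. It also shows that such a measure satisfies one conservation inequality for all $\beta$ at once, with an error term that depends only on the sample.

\begin{thm}\label{thm:measures}
For every measure $\mu$, the following are equivalent.
\begin{enumerate}
\item[(1)] For each $\beta\in\IS$, we have $\I(\alpha:\beta)<\infty$ for $\mu$-almost all $\alpha$.
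\item[(2)] For $\mu$-almost all $\alpha$, we have $\K(\alpha_n)\le-\log\mu(\alpha_n)+\K(n)+O_\alpha(1)$.
\item[(3)] There is a Borel function $h:\IS\to\mathbb N$ with $\int2^{\I(\alpha:\beta)-h(\alpha)}\,d\mu(\alpha)\le1$ for all $\beta\in\IS$.
\end{enumerate}
If $\mu$ is limit computable, it suffices to check (1) for $\beta=\ch$.
\end{thm}
\begin{proof}
Assume (1). Let $\gamma$ compute both $\ch$ and $\mu$, taking $\gamma=\ch$ if $\mu$ is limit computable. Then $\KM(x|\gamma)\le-\log\mu(x)+O(1)$. Condition (1) for $\beta=\gamma$ and Theorem~\ref{thm:main} give (2).

Assume (2). For almost all $\alpha$, the numbers $\mu(\alpha_n)$ are positive and $\m(n)\lesssim\m(\alpha_n)/\mu(\alpha_n)$. So
\[
\sum_n\m(n)\tb_\ch(\alpha_n)\lesssim\sum_n\frac{\m(\alpha_n|\ch)}{\mu(\alpha_n)} .
\]
The right side has $\mu$-integral at most $1$, so it is almost surely finite. By Theorem~\ref{thm:sum} and Lemma~\ref{lem:queue}, for almost all $\alpha$ there is a natural number $h(\alpha)$ with
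\[
\m(x|\alpha)\le2^{h(\alpha)}\sum_n\frac{\m(\alpha_n)}{\mu(\alpha_n)}\,\m(x|\alpha_n)\qquad\text{for all }x.
\]
Take the least such number, or $0$ if there is none. Then $h$ is Borel. Integrating and using (\ref{eq:basic}),
\[
\int2^{-h(\alpha)}\m(x|\alpha)\,d\mu(\alpha)\le\sum_z\m(z)\m(x|z)\lesssim\m(x).
\]
It follows that
\[
\int2^{\I(\alpha:\beta)-h(\alpha)}\,d\mu(\alpha)\lesssim\sum_y\m(y|\beta)\sum_x\frac{\m(x,y)}{\m(y)}\lesssim1,
\]
with constants independent of $\beta$. Adding a constant to $h$ gives (3). Clearly (3) implies (1).
\end{proof}

\section{A Limit Computable Source}
\label{sec:example}

Theorem~\ref{thm:example} shows that relative K-triviality does not account for all non-exotic sequences. The source consists of independent bits whose small biases are announced late. Announcing $d$ pending biases of size $a$ harms the coding bound by an amount controlled by $a^2d$. An approximation to an individual sample has to pay in proportion to $ad$. We make the first quantity small and the second large.

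We use the following result of Nies, relativized to an oracle $R$. Let $v_1,v_2,\dots$ be nonnegative weights, and let $A_0,A_1,\dots$ be strings with $\|A_s\|=s$. The \emph{cost} of step $s$ is $0$ if $A_{s-1}\sqsubseteq A_s$. Otherwise it is $\sum_{p<n<s}v_n$, where $p$ is the first position at which $A_{s-1}$ and $A_s$ differ.

\begin{fct}[Nies~\cite{Nies17}]
Let $v_n$ be a computable sequence of nonnegative rationals with finite sum. If $\alpha$ is K-trivial relative to $R$, then $R$ computes strings $A_s$, with $\|A_s\|=s$, that converge bitwise to $\alpha$ and have finite total cost.
\end{fct}

\begin{thm}\label{thm:example}
There is a conservative, limit computable product measure $\mu$ such that $\mu$-almost every sequence is not K-trivial relative to any 2-random sequence. In particular, some non-exotic sequence is not K-trivial relative to any 2-random sequence.
\end{thm}
\begin{proof}
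In this proof, bits take the values $\pm1$. We construct $\mu$ and the weights $v_n$ together.

\emph{Construction.} Number the pairs $(e,k)$ of positive integers computably by $i=1,2,\dots$. There is one process for each pair. The stages $n=1,2,\dots$ are divided computably among the processes, so that each receives infinitely many. A process takes one action at each of its stages.

Fix $i$ and its pair $(e,k)$. Write $A^R_s$ for the output of the $e$th machine with oracle $R$ on input $s$. Call $(R,s)$ \emph{admissible} if $A^R_0,\dots,A^R_s$ are defined, have lengths $0,\dots,s$, and have total cost at most $k$. Choose an integer $b>16(k+1)2^{2i+k}$, and put $a=2^{-i}/b$ and $d=b^2$. Then
\begin{equation}\label{eq:param}
a^2d=4^{-i},\qquad ad\,2^{-i-k}>16(k+1).
\end{equation}
Choose an integer $N$ with $a^2N\ge2^{i+k+5}$. The process traverses the complete $N$-ary tree of depth $d$, starting with a visit to the root. A node $u$ of depth $j$ has \emph{size} $|u|=2^{-i}N^{-j}$.

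To visit a leaf $u$, set $v_n=|u|$, where $n$ is the current stage. To visit an internal node $u$, do the following for each child $u'$ in turn, and then \emph{wait at $u$}.
\begin{enumerate}
\item Let the position $p(u')$ be the current stage.
\item Visit $u'$.
\item Choose a sign $\xi(u')=\pm1$.
\end{enumerate}
All weights not set in this way are $0$. So $v$ is computable and $\sum_nv_n\le1$. It remains to describe the waiting and the choice of signs.

A string or sequence $A$ \emph{fits} $u$ if $\sum_{u'}\xi(u')A(p(u'))\ge aN/2$, where $u'$ ranges over the children of $u$. Suppose the wait at $u$ begins at stage $s_0$. Let
\[
V_u=\{R:\ \text{for some $s\ge s_0$, the pair $(R,s)$ is admissible and $A^R_s$ fits $u$}\}.
\]
At stage $n$ the process inspects the witnesses $s\le n$ whose computations take at most $n$ steps. Their costs involve only weights that are already defined. The wait ends when the part of $V_u$ found so far, a clopen set $G_u$, has $\lambda(G_u)>2^{-k}$. For $R\in G_u$, let $s_u(R)$ be the least witness found. The string $A^R_{s_u(R)}$ then becomes the \emph{guess} of $R$ for this process. Guesses are initially empty and change in no other way. The successive guesses of each $R$ have increasing lengths.

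When $\xi(u')$ is to be chosen, let $y(u',R)$ be the bit at position $p(u')$ of the current guess of $R$, or $+1$ if the guess is too short. This is a known function of finitely many bits of $R$. Choose $\xi(u')$ to minimize
\[
\int\Bigl(\sum_{u''}\xi(u'')y(u'',R)\Bigr)^2d\lambda(R),
\]
where $u''$ ranges over $u'$ and its earlier siblings. Each choice increases the integral by at most $1$. So the full sum $X_u(R)$, taken over all children of $u$, satisfies $\int X_u^2\,d\lambda\le N$.

Under $\mu$ the bits are independent. The bit at position $p(u)$ has mean $a\xi(u)$ if the sign $\xi(u)$ is ever chosen, with $a$ the parameter of the process concerned. All other bits have mean $0$. This measure is limit computable.

\emph{The measure is conservative.} Fix $n$. Let $\mu_n$ be the product measure on $n$-bit strings that uses only the signs chosen by stage $n$. For process $i$, the nodes that have a position but no sign at the end of stage $n$ form a path with at most $d$ nodes. Let $u_1,\dots,u_l$ be those among them that receive a sign later, in the order in which they do. For $\|x\|=n$ and $0\le j\le l$, put
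\[
Z_{i,j}(x)=\prod_{g\le j}\bigl(1+a\,\xi(u_g)\,x(p(u_g))\bigr),\qquad\psi(x)=\mu_n(x)\prod_i\max_jZ_{i,j}(x).
\]
Only finitely many processes contribute to the product. We have $\mu(x)\le\psi(x)$. The function $\psi$ is semicomputable, because each new sign only adds a term to one of the maxima.

Under $\mu_n$, the bits occurring in the $Z_{i,j}$ are independent and unbiased. So $Z_{i,j}$ is a martingale in $j$, and by (\ref{eq:param}),
\[
\mathbf E(Z_{i,l}-1)^2\le(1+a^2)^d-1\le2\cdot4^{-i}.
\]
Doob's $L^2$ inequality gives $\mathbf E\max_jZ_{i,j}\le1+3\cdot2^{-i}$. Different processes use disjoint positions, so
\[
\sum_{\|x\|=n}\psi(x)\le\prod_i(1+3\cdot2^{-i})\le\exp(3).
\]
Thus $\m(\|x\|)\psi(x)$ is semicomputable and summable. Hence $\m(\|x\|)\mu(x)\lesssim\m(x)$, and $\mu$ is conservative by Theorem~\ref{thm:measures}.

\emph{Every process eventually waits forever.} Suppose that process $i$ finishes its traversal. Call a child $u'$ of $u$ \emph{flipped for $R$} if $R\in G_u$ and $A^R_{s_u(R)}(p(u'))\neq y(u',R)$. Let $f(R)$ be the total size of the nodes flipped for $R$.

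By Chebyshev's inequality, $\lambda\{X_u>aN/4\}\le16/(a^2N)\le2^{-k-1}$. So the set of $R\in G_u$ with $X_u(R)\le aN/4$ has measure at least $2^{-k-1}$. For these $R$ the new guess fits $u$, so at least $aN/8$ children of $u$ are flipped. Their total size is at least $a|u|/8$. The internal nodes have total size $d2^{-i}$. By (\ref{eq:param}),
\begin{equation}\label{eq:lower}
\int f\,d\lambda\ge d\,2^{-i}\cdot\frac a8\cdot2^{-k-1}>k+1 .
\end{equation}

Now fix $R$, and a leaf whose weight was set at stage $n$. Let $u_1,\dots,u_j$ be the nodes flipped for $R$ on the path from this leaf to the root, in that order. Let $s_g$ be the length of the guess that $R$ receives in the wait at the parent of $u_g$. Then $p(u_g)<n<s_1<\dots<s_j$.

For $g\ge2$, the sign $\xi(u_g)$ is chosen after the wait at the parent of $u_{g-1}$ has ended. At that moment the guess of $R$ is $A^R_{s'}$ for some $s'$ with $s_{g-1}\le s'<s_g$. This string differs from $A^R_{s_g}$ at position $p(u_g)$. So some step in $(s_{g-1},s_g]$ changes that position, and the cost of this step includes $v_n$. Thus $v_n$ is charged at least $j-1$ times.

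All these charges occur no later than the last guess of $R$, which comes from an admissible pair. So the sum of $(j-1)v_n$ over all leaves is at most $k$. The sum of $jv_n$ over all leaves is $f(R)$. Hence $f(R)\le k+2^{-i}$ for every $R$, contradicting (\ref{eq:lower}).

\emph{Conclusion.} Let $u(e,k)$ be the node at which the process for $(e,k)$ waits forever. Then $\lambda(V_{u(e,k)})\le2^{-k}$. The oracle $\ch$ can find this node and the stage at which the wait began, by asking in turn whether each wait ends. So, for fixed $e$, the sets $V_{u(e,k)}$ form a Martin-L\"of test relative to $\ch$. A 2-random sequence belongs to only finitely many of them.

By Chebyshev's inequality, a sample of $\mu$ fails to fit $u(e,k)$ with probability at most $4/(a^2N)\le2^{-i}$. By the Borel--Cantelli lemma, almost every $\alpha$ fits all but finitely many of these nodes. Suppose that such an $\alpha$ is K-trivial relative to $R$. By the Fact, some machine $e$ with oracle $R$ computes an approximation to $\alpha$ of finite total cost. For all large $k$, this cost is at most $k$ and $\alpha$ fits $u(e,k)$. Then $A^R_s$ fits $u(e,k)$ for all large $s$, so $R\in V_{u(e,k)}$. Therefore $R$ is not 2-random.
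\end{proof}

\end{document}
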